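# The Smallest Detectable Jump In Blurred Regression Surfaces With Irregular Jump Location Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a jump in a regression surface must be before it can be detected. The surface is blurred by an unknown, centered, location-dependent point spread function of extent at most $\rho$, and is observed on a dyadic $n\times n$ grid in Gaussian noise of known variance. It is $\beta$-Hölder on each of two regions, each containing a disc of fixed radius. Their common boundary may have any shape, provided that its $r$-neighborhood has area at most $\Lambda r^\alpha$. This allows box dimension $2-\alpha$. For $\alpha<1$, $\alpha\beta<2$ and a fixed, sufficiently large $\Lambda$, we prove that the smallest detectable jump has the exact order

$$(\rho+1/n)^{\alpha\beta}+\big(n^2\sqrt{\log n}\big)^{-\alpha\beta/(2\alpha\beta+\alpha+1)},$$

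uniformly in $0<\rho\le1$. For all $0<\alpha\le1$, all $\beta>0$ and all large $\Lambda$, we determine the limit within a factor $(\log n)^{3/4}$, using an explicit detector that needs no bandwidth. When $\alpha<1$, $\Lambda$ is fixed and large, and the blur is small, every test that thresholds polynomially many fixed linear filters misses the limit by a power of $n$.

**Key Words:** Box dimension; Edge detection; Halftoning; Jump location curves; Location-dependent blur; Minimax testing.

## 1 Introduction

Jumps in a regression surface mark the outlines of objects such as forests, clouds and ice fields. These outlines need not be smooth. A forest may thin out into groves, and an ice field may break up into floes. The data are also noisy, and the atmosphere or the instrument blurs them in a way that changes with location. It is then a basic question which jumps can be told apart from smooth variation at all.

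Kang and Qiu (2014) studied jump detection under an unknown, location-dependent point spread function (psf). They proposed four detectors based on differences of one-sided kernel estimators, and studied their consistency for a fixed surface as the blur shrinks. They did not determine how small a jump can be detected. Minimax rates for locating a jump of fixed size are known without blur (Korostelev and Tsybakov 1993) and, in some models, with a known psf (Goldenshluger, Tsybakov and Zeevi 2006; Goldenshluger and Zeevi 2006). Faint objects and edges were studied by Arias-Castro, Donoho and Huo (2005) and Ofir et al. (2020), who scan families of linear filters and calibrate them on pure noise. Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) studied the detection of a faint lattice path, also against pure noise. Our null hypothesis instead contains every blurred smooth surface, so the problem is one of tolerant testing (cf., Kania et al. 2025).

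In this paper, we find the detection limit under the blurring model of Kang and Qiu, with no smoothness assumption on the jump location curves. The result can be explained as follows. A $\beta$-Hölder surface can rise by $\delta$ over a distance $w\approx\delta^{1/\beta}$, so a jump of size $\delta$ is hidden once it is spread over that width. An irregular boundary can spread the jump by itself, as a halftone print does. It can fill a band of width $w$ with grains of size $a$ whose density rises from zero to one, and box dimension $2-\alpha$ permits $a^\alpha\approx w$. Only the texture of the grains then reveals the jump. A blur as wide as one grain erases this texture, although such a blur may be much narrower than $w$. Otherwise, the texture can be detected when $n^2\delta^2aw$ exceeds a multiple of $(\log n)^{-1/2}$.

Several ingredients come from earlier work. Box-counting conditions on boundaries were used by Scott and Nowak (2006), and random halftones are classical (Ulichney 1987). Our use of chi-square statistics and second moments follows Ingster and Suslina (2003), and our multiscale calibration is in the spirit of Dümbgen and Spokoiny (2001). The idea of iterating quadratic forms to gain a factor $\sqrt{\log n}$ is due to Chatterjee and Zeitouni (2018). We adapt it to paths that may curl, may be partly erased, and may be surrounded by other signal. Random paths with slopes on many scales go back to Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). To match the logarithm, we prove a sharper intersection bound for a path with Gaussian slopes, using conditional variances as in Berman (1973).

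Section 2 describes the model and the detectors. Section 3 states the results, Section 4 gives examples, and Section 5 lists what remains open. All proofs are in the supplementary materials at the end.

## 2 Proposed Jump Detectors

We state the model in Subsection 2.1, give an explicit detector in Subsection 2.2, and refine it in Subsection 2.3.

### 2.1 The model

Let $\Omega=[0,1]^2$ and let $n$ be a power of two. At the design points $x=(i/n,j/n)$, $1\le i,j\le n$, we observe

$$Z_x=G\{f\}(x)+\varepsilon_x,\qquad G\{f\}(x)=\int g(u;x)f(x-u)\,du. \tag{1}$$

The errors are independent $N(0,\sigma^2)$, with $\sigma>0$ known. Each $g(\cdot\,;x)$ is an unknown probability density with mean zero and support in $\{|u|\le\rho\}$. Its dependence on $x$ is arbitrary. The bound $\rho\in(0,1]$ is known.

Fix $\beta,L>0$ and let $\ell=\lceil\beta\rceil-1$. Let $\mathcal H$ be the class of functions on $\mathbf R^2$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. The null hypothesis $H_0$ is that $f\in\mathcal H$.

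Under the alternative $H_1(\delta)$, $f=f_1$ on a Borel set $D$ and $f=f_0$ off $D$, where $f_0,f_1\in\mathcal H$. Write $S=\partial D$ and $S^r=\{x\in\Omega:\operatorname{dist}(x,S)\le r\}$. We require that

- **(A1)** $|f_1-f_0|\ge\delta$ on $S$;
- **(A2)** each of $\Omega\cap D$ and $\Omega\setminus D$ contains a disc of radius $1/20$;
- **(A3)** $\operatorname{area}(S^r)\le\Lambda r^\alpha$ for all $r>0$.

Here $0<\alpha\le1$ and $\Lambda\ge1$. Under $H_0$ we set $S=\emptyset$. Finitely many curves of finite length satisfy (A3) with $\alpha=1$ and some $\Lambda$. A bounded set of upper box dimension less than $2-\alpha$ satisfies it with that $\alpha$ and some $\Lambda$.

The risk of a test, possibly randomized, is its largest type I error plus its largest type II error, over all surfaces and psfs above. Let $R_n(\delta)$ be the smallest possible risk.

The quantities $\rho$ and $\Lambda$ may depend on $n$. Constants $c,C>0$ may depend on $\alpha,\beta,L,\sigma$ and other quantities declared fixed, but never on $n$, $\rho$ or $\Lambda$.

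### 2.2 A detector based on local lack of fit

Divide $\Omega$ into $n^2$ pixels, each with its design point at its upper right corner. For a power of two $H\in[2,n]$, a *cell* of side $h=H/n$ is a square of $H\times H$ pixels whose corner coordinates are multiples of $h/2$. The cells of one side fall into four classes, each made of non-overlapping cells.

Let $A$ be a power of two with $k=H/A\ge k_0$, where $k_0\ge2$ depends only on $\beta$ (Lemma A.1). Split a cell $Q$ into $k^2$ *blocks* of $A\times A$ pixels, and let $Y$ be the vector of block sums of the data, divided by $\sigma A$. Let $V$ be the space of vectors of block averages of polynomials of degree at most $\ell$. Define

$$T(Q,A)=\operatorname{dist}^2(Y,V).$$

This is a noncentral chi-square variable with $d=k^2-\dim V$ degrees of freedom. Put

$$b(h)=3L\big(h^\beta+\rho^{\min(\beta,2)}\big),\qquad \lambda_0=\{Hb(h)/\sigma\}^2 .$$

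The *lack-of-fit detector* examines the cells of all sides, and flags $Q$ if, for some $A$,

$$T(Q,A)>d+2\lambda_0+2\sqrt{3d\log n}+12\log n. \tag{2}$$

It uses $\beta,L,\sigma$ and $\rho$, but not $\alpha,\Lambda$ or $\delta$. No bandwidth or direction has to be chosen.

### 2.3 Pooling evidence along the curve

The refined test uses one pair $(H,A)$, specified in (5) below. Split each cell $Q$ into subcells $Q'$ of $H'\times H'$ pixels, where $H'/A$ is the power of two in $[\log^2n,2\log^2n)$. Let

$$\widetilde T(Q)=\sum_{Q'}T(Q',A).$$

This statistic measures fine texture only, so a smooth background hardly affects it. The test rejects $H_0$ if either of two steps does.

1. Compare $T(Q,A)-\widetilde T(Q)$ with the right side of (2), with $d$ replaced by the degrees of freedom of this difference.
2. Set $X_Q=1$ if $\widetilde T(Q)$ exceeds the median of the corresponding central chi-square law, and $X_Q=-1$ otherwise. Within each class of cells, apply the test of Lemma A.3 to square windows of these signs.

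## 3 Statistical Properties

Define

$$\delta_n=\max\left\{\rho^2,\ \ \Lambda^\beta(\rho+1/n)^{\alpha\beta},\ \ \left(\frac{\Lambda^{1/\alpha}}{n^2\sqrt{\log n}}\right)^{\frac{\alpha\beta}{2\alpha\beta+\alpha+1}}\right\}. \tag{3}$$

Let $\delta_n^+$ be the same expression with $1/\sqrt{\log n}$ replaced by $\log n$. Then $\delta_n\le\delta_n^+\le(\log n)^{3/4}\delta_n$ for $n\ge4$.

**Theorem 3.1.** *Assume the model of Subsection 2.1.*

*(i) For every fixed $\epsilon>0$ there are $c$ and $\Lambda_0$ such that $R_n(c\min(\delta_n,1))\ge1-\epsilon$ whenever $\Lambda\ge\Lambda_0$ and $n$ is large.*

*(ii) There is a $C$ such that $R_n(C\delta_n)\to0$ in each of the following cases:*

- *(a) $\alpha<1$ and $\alpha\beta<2$;*
- *(b) for some fixed $\eta>0$, $\rho^2\le n^{-\eta}\delta_n$, and either $\alpha<1$ or $\Lambda\ge n^\eta$.*

*(iii) In all cases, there is a $C$ such that $R_n(C\delta_n^+)\to0$.*

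The three terms in (3) have different causes. A location-dependent blur can create a false jump of order $\rho^2$ in a smooth surface. It can erase the texture of a true jump whose size is of the order of the second term. Noise hides that texture below the third term. The lower bounds use only polygonal boundaries and bounded psfs that are symmetric about both axes.

The lack-of-fit detector attains the bound in (iii), and it also shows where the boundary lies.

**Theorem 3.2.** *Under $H_0$ or $H_1(\delta)$, with probability at least $1-2/n$, every cell flagged by (2) meets $S^\rho$.*

*For every fixed $\epsilon>0$ there is a $C$ such that, under $H_1(C\delta_n^+)$, the following holds with probability at least $1-1/n$. At least one cell of side at most $C(\delta_n^+)^{1/\beta}$ is flagged. These flagged cells, together with some squares whose sides sum to at most $\epsilon$, meet every path in $\Omega$ that joins the centers of the two discs in (A2).*

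Many edge detectors compare the outputs of linear filters with thresholds. For a fixed $\gamma>0$, call a test a *filter test* if it rejects exactly when $\langle\psi_l,Z\rangle>t_l$ for some $l\le n^\gamma$, where the $\psi_l$ and $t_l$ are nonrandom. Examples are wavelet detectors and the criteria of Kang and Qiu, scanned with fixed thresholds over polynomially many directions and bandwidths.

**Theorem 3.3.** *For fixed $\epsilon,\gamma>0$ there are $c$ and $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and large $n$, every filter test has risk at least $1-\epsilon$ at*

$$\delta=c\,(n\log^2n)^{-\alpha\beta/(\alpha\beta+1)}.$$

If $\alpha<1$, $\Lambda$ is fixed, and $\rho$ is too small to affect the order of (3), then this $\delta$ exceeds $\delta_n^+$ by a power of $n$.

## 4 Examples

Take $\beta=3$, which corresponds to the smoothness assumed by Kang and Qiu, and let $\Lambda$ be large.

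First, let the boundary have dimension $3/2$, so that $\alpha=1/2$, with $\Lambda$ fixed. The smallest detectable jump has the exact order

$$\rho^{3/2}+n^{-2/3}(\log n)^{-1/6}.$$

Filter tests need at least $n^{-3/5}$, up to a logarithm. Blur begins to matter at $\rho\approx n^{-4/9}$, although the relevant cells have the much larger side $n^{-2/9}$.

Next, let $\alpha=1$, so that $\Lambda$ plays the role of the total length of the curves. Up to a logarithm, and as long as it is below a constant, the limit is

$$\rho^2+\Lambda^3(\rho+1/n)^3+(\Lambda/n^2)^{3/8}.$$

The middle term shows that length multiplies the effective extent of the blur.

## 5 Conclusions

We have determined the smallest detectable jump under unknown location-dependent blur, for boundaries restricted only by the areas of their neighborhoods. The order is exact in the cases of Theorem 3.1(ii) and whenever $\delta_n^+=\delta_n$. Otherwise it is known within a factor $(\log n)^{3/4}$. We have not closed this gap for curves of bounded length, or when $\rho^2$ is close to the third term of (3).

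The test that attains the exact order depends on $\alpha$ and $\Lambda$, and one of its steps is obtained from the minimax theorem. We do not know an efficient implementation of that step. Non-Gaussian noise and unknown $\sigma$ are not treated.

## Supplementary Materials: Proofs

### A.1 Proof of Theorem 3.2

Call a block *pure* if its design points all lie outside $S^\rho$ and are either all in $D$ or all outside $D$. Let $\lambda$ be the noncentrality of $T(Q,A)$.

**Lemma A.1.** *There are $k_0$ and $c_0>0$, depending only on $\beta$, such that the following holds for $k\ge k_0$.*

*(i) If $Q$ does not meet $S^\rho$, then $\lambda\le\lambda_0$.*

*(ii) If $Q$ has at least $k^2/16$ pure blocks of each of the two kinds, then $\sqrt\lambda\ge H\{c_0\delta-b(h)\}/\sigma$.*

*Proof.* Let $P_l$ be the Taylor polynomial of degree $\ell$ of $f_l$ at a point of $Q$. At a design point $x\in Q\setminus S^\rho$ where $f=f_l$, Taylor's formula and the zero mean of the psf give $|G\{f\}(x)-P_l(x)|\le b(h)$. This proves (i).

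For a polynomial $P$ of degree at most $\ell$, write $\bar P_B$ for its average over the design points of a block $B$. We claim that, for any $k^2/16$ or more blocks,

$$\Big(\sum_B\bar P_B^2\Big)^{1/2}\ge2c_0k\sup_Q|P|. \tag{4}$$

Rescale $Q$ to the unit square and let $\sup_Q|P|=1$. By compactness, the gradients of such polynomials are uniformly bounded, and there is a $c>0$ with $\operatorname{area}\{|P|\le2c\}\le1/32$ for all of them. For large $k$, a block with $|\bar P_B|\le c$ lies in this set. At most $k^2/32$ blocks do so, and (4) follows.

In case (ii), $Q$ contains a point of $S$. Expanding at that point gives $\sup_Q|P_1-P_0|\ge\delta$. Let $P$ be the least squares polynomial for the block averages of $G\{f\}$. Apply (4) to $P_l-P$ on the pure blocks where $f=f_l$. We obtain

$$2c_0k\sup_Q|P_l-P|\le\sigma\sqrt\lambda/A+kb(h),\qquad l=0,1.$$

Adding the two inequalities proves (ii). $\square$

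Let $\delta_*$ be either $\delta_n$ or $\delta_n^+$, and put

$$w=\delta_*^{1/\beta},\qquad a_0=(w/\Lambda)^{1/\alpha},\qquad \nu=n^2w^{2\beta+1}a_0.$$

By (3), $a_0\ge\rho+1/n$ and $\nu\ge(\log n)^{-1/2}$. If $\delta_*=\delta_n^+$, then $\nu\ge\log n$. For a large constant $M$, choose powers of two $A,H$ with

$$a=A/n\in[a_0,2a_0),\qquad h=H/n\in[Mw,2Mw). \tag{5}$$

Let $\delta=C\delta_*$, where $C$ is chosen after $M$. We may assume $h\le1/100$, since otherwise $\delta>2L$ and the alternative is empty. Then $a_0\le w$, so $k\ge M/2\ge k_0$. Also $\rho^{\min(\beta,2)}\le\delta_*$, so $b(h)\le c_0\delta/10$.

Divide $\Omega$ into *tiles* of side $h/2$. Color a tile black if at least half of its design points are in $D$, and white otherwise. A cell of side $h$ consists of four tiles. Call it *mixed* if both colors occur, and *bad* if more than $k^2/16$ of its blocks are impure. Call it *good* if it is mixed and not bad. A good cell satisfies the hypothesis of Lemma A.1(ii), so

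$$\lambda\ge81\lambda_0\quad\text{and}\quad\lambda\ge cC^2k\nu, \tag{6}$$

where $c$ does not depend on $C$.

**Lemma A.2.** *There are at most $384/(Mh)$ bad cells. There is a chain of $m=\lfloor1/(100h)\rfloor$ distinct mixed cells in which consecutive centers are at distance $h/2$.*

*Proof.* An impure block lies in $S^{3a}$, whose area is at most $3\Lambda a^\alpha\le6w$. Each block belongs to at most four cells. Hence there are at most $4\cdot6w/(h^2/16)\le384/(Mh)$ bad cells.

Consider the tile sides that separate black from white. Every interior vertex has even degree in this graph, and every vertex on $\partial\Omega$ has degree at most one. So the graph splits into simple loops and simple paths with both ends on $\partial\Omega$.

Suppose that all of these have diameter below $1/100$. Each then cuts off a set of tiles inside its bounding box. By parity, all tiles outside these sets have one color. But the centers of the discs in (A2) are at distance at least $1/20-h$ from the graph, and their tiles have different colors. This is a contradiction.

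Some loop or path therefore has at least $1/(50h)$ sides. Its vertices in the interior of $\Omega$ are centers of mixed cells, and they supply the chain. $\square$

Take $M$ so large that at least half of the chain is good and $384/M\le\epsilon$.

Let $T$ be chi-square with $d$ degrees of freedom and noncentrality $\lambda$. By Birgé (2001, Lemma 8.1), for $z>0$ each of the events

$$T\ge d+\lambda+2\sqrt{(d+2\lambda)z}+2z,\qquad T\le d+\lambda-2\sqrt{(d+2\lambda)z}$$

has probability at most $e^{-z}$. Take $z=3\log n$. Then (2) holds with probability at most $n^{-3}$ if $\lambda\le\lambda_0$. It fails with probability at most $n^{-3}$ if

$$\lambda\ge4\lambda_0+8\sqrt{3d\log n}+48\log n. \tag{7}$$

There are at most $2n^2$ pairs $(Q,A)$, so Lemma A.1(i) gives the first claim of the theorem. For $\delta_*=\delta_n^+$ and large $C$, (6) implies (7). All good cells are then flagged with probability at least $1-1/n$. A path between the two centers passes from a black tile to a white one, so it meets a mixed cell. That cell is good or bad, and the sides of the bad cells sum to at most $\epsilon$. This proves Theorem 3.2 and Theorem 3.1(iii). $\square$

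### A.2 Detecting a weak bias along a curve

A *dyadic square* in $\mathbf Z^2$ is a member of the standard partition into squares whose side is a given power of two.

**Lemma A.3.** *There is an absolute constant $C_1$ with the following property. For every large integer $N$, there are a power of two $W\le2^N$ and a test $\Phi:\{-1,1\}^{W\times W}\to[0,1]$ such that:*

*(i) $E\Phi\le2^{1-N^2}$ for independent fair signs.*

*(ii) Let $X_u$, $u\in\mathbf Z^2$, be independent signs with nonnegative means. Suppose that the means are at least $C_1/\sqrt N$ on a set $F$ with $|F|\ge m/8>0$. Suppose also that $F$ meets at most $8m/t$ dyadic squares of side $t$, for each power of two $t\le2^N$. Then $E\Phi\ge1-1/N$ on some dyadic square of side $W$.*

*Proof. Step 1: a preliminary test.* Put $J=\lceil2\log_2N\rceil$ and

$$r_j=\Big\lfloor\frac N{2(j+1)^2}\Big\rfloor,\quad R_j=2^{r_j},\quad t_j=R_0\cdots R_{j-1},\quad q_j=\frac1{256(j+1)^2},\quad W=t_J.$$

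Then $W\le2^N$, and $\min_{j<J}R_j$ grows faster than every power of $N$. A *$j$-box* is a dyadic square of side $t_j$, where $t_0=1$. Let $X^{(0)}_u=X_u$.

Write $r=r_j$ and $R=R_j$, and regard a $(j+1)$-box $Q$ as an $R\times R$ array of $j$-boxes. Set $K(u,u)=0$ and, for $u\ne v$,

$$K(u,v)=\sum_{r/2\le i\le r}2^{-i}\,\mathbf 1\{u,v\text{ lie in one dyadic subarray of side }2^i\}.$$

Then $\sum_vK(u,v)^2\le4r$. Define

$$X^{(j+1)}_Q=(8R^2r)^{-1/2}\sum_{u,v}K(u,v)X^{(j)}_uX^{(j)}_v.$$

This is a homogeneous multilinear polynomial in the signs, with nonnegative coefficients. For fair signs it has mean zero and variance at most one, by induction.

Let $\nu_0=C_1/\sqrt N$ and $\nu_{j+1}=q_j\sqrt{r_j}\,\nu_j^2/12$. The numbers $z_j=\nu_j\sqrt N$ satisfy $z_{j+1}\ge c(j+1)^{-3}z_j^2$. The series $\sum_j2^{-j}\log\{(j+1)^3/c\}$ converges. So, for large $C_1$ and $N$,

$$\nu_j\ge2^{2^j}/\sqrt N\quad(j\le J),\qquad\nu_{j+1}\ge\nu_j^2\quad(j<J). \tag{8}$$

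On a $J$-box, let $\Psi$ reject if $X^{(J)}>q_J\nu_J/2$, or if the signs in some dyadic subsquare of side $t$ sum to more than $N^{3/2}t/2$. By (8) and the inequalities of Chebyshev and Hoeffding, $\Psi$ has size at most $2^{1-N^2}$.

We next show that, after the means are suitably *lowered*, $\Psi$ has power at least $1-1/N$ on some $J$-box. If a dyadic square of side $t\le W$ contains more than $N^2t$ points of $F$, this follows at once from Hoeffding's inequality. So assume that

$$\text{every dyadic square of side }t\le W\text{ contains at most }N^2t\text{ points of }F. \tag{9}$$

*Step 2: means.* We construct sets $F=F_0\supset F_1\supset\cdots$ and decreasing nonnegative mean vectors $\mu^{(j)}$, supported on $F_j$, such that

$$E_{\mu^{(j)}}X^{(j)}_u=\nu_jy_u,\qquad y_u=|F_j\cap u|/t_j\in\{0\}\cup[q_J,N^2] \tag{10}$$

for every $j$-box $u$. Start with $\mu^{(0)}=\nu_0\mathbf 1_F$.

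For a $(j+1)$-box $Q$ meeting $F$, let $n_i$ count its dyadic subsquares of side $2^it_j$ that meet $F$. Put

$$\operatorname{cost}(Q)=t_{j+1}+\underset{r/2\le i\le r}{\operatorname{average}}\ 2^it_jn_i.$$

The costs sum to at most $16m$. Keep $Q$ if $|F_j\cap Q|\ge q_j\operatorname{cost}(Q)$, and let $F_{j+1}$ be the part of $F_j$ in the kept boxes. Over all levels we lose at most $16m\sum_jq_j<m/8$ points, so $F_J$ is not empty.

In a kept box put $y=\sum_uy_u$. Apply the Cauchy–Schwarz inequality first within each scale and then across scales. Using (9) for the diagonal terms, we get

$$\sum_{u,v}K(u,v)y_uy_v\ge\sum_{r/2\le i\le r}\frac{y^2}{2^in_i}-2^{1-r/2}N^2y\ge\frac{q_jry}2-2^{1-r/2}N^2y\ge\frac{q_jry}4.$$

Thus $E_{\mu^{(j)}}X_Q^{(j+1)}\ge\nu_{j+1}y/R=\nu_{j+1}|F_{j+1}\cap Q|/t_{j+1}$. Multiply the means in $Q$ by a common factor in $[0,1]$ to obtain equality, and set the means to zero outside the kept boxes. This gives (10) at level $j+1$.

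*Step 3: variances.* Let $V_j\ge1$ bound the variances at level $j$ under all mean vectors $0\le\mu\le\mu^{(j)}$, with $V_0=1$. For such a $\mu$, let $e_u$ and $\omega_u$ be the mean and variance of $X_u^{(j)}$. Independence gives

$$8R^2r\operatorname{Var}X_Q^{(j+1)}=2\sum_{u,v}K(u,v)^2\omega_u\omega_v+4\sum_u\omega_u\Big(\sum_vK(u,v)e_v\Big)^2.$$

We have $0\le e_v\le\nu_jy_v$, so (9) gives $\sum_vK(u,v)e_v\le rN^2\nu_j$. At most $N^2R/q_J\le N^3R$ of the $j$-boxes in $Q$ have $y_u>0$, and all the others have $\omega_u\le1$. We may therefore take

$$V_{j+1}=1+N^5\nu_j^2+(2N^3V_j^2+N^8\nu_j^2V_j)/R_j.$$

By (8), the ratios $\zeta_j=V_j/\nu_j^2$ satisfy $\zeta_0\le N$ and

$$\zeta_{j+1}\le\nu_j^{-4}+N^5\nu_j^{-2}+(2N^3\zeta_j^2+N^8\zeta_j)/R_j.$$

Induction gives $\zeta_j\le N^7$. Using the recursion once more at $j=J-1$, with (8), gives $\zeta_J\le N^{-4}$. On a $J$-box meeting $F_J$, the mean of $X^{(J)}$ under $\mu^{(J)}$ is at least $q_J\nu_J$. The power of $\Psi$ there is at least $1-4\zeta_J/q_J^2\ge1-1/N$.

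*Step 4: a monotone test.* Let $\mathcal M$ be the set of mean vectors in $[0,1]^{W\times W}$ at which $\Psi$ has power at least $1-1/N$. Take any finite mixture of the corresponding product laws. Its likelihood ratio against fair signs is an average of products $\prod_u(1+\mu_uX_u)$, so it is nondecreasing in every sign. The Neyman–Pearson test of size $2^{1-N^2}$, with constant randomization on ties, is thus nondecreasing. Its power against the mixture is at least that of $\Psi$.

The nondecreasing tests of size at most $2^{1-N^2}$ form a compact convex set. By the minimax theorem, one of them, $\Phi$, has power at least $1-1/N$ on all of $\mathcal M$. Since $\Phi$ is nondecreasing, its power does not fall when the means are raised back to their true values. $\square$

### A.3 Proof of Theorem 3.1(ii)

Use (5) with $\delta_*=\delta_n$. If $\nu\ge\log n$, then $\delta_n^+=\delta_n$ and part (iii) applies. Assume $\nu<\log n$. Call a quantity *polynomially small* if it is at most $n^{-c}$ for some constant $c>0$ and large $n$.

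Since $a_0\ge1/n$, we have $w^{2\beta+1}\le(\log n)/n$, so $w$ and $\delta_n$ are polynomially small. In both cases (a) and (b), so is $a_0/w=w^{1/\alpha-1}\Lambda^{-1/\alpha}$. The ratio $\rho^2/\delta_n$ is also polynomially small. This is assumed in (b), and it follows from $\rho^2\le\delta_n^{2/(\alpha\beta)}$ in (a). Hence $1/k$ and $b(H'/n)/\delta_n$ are polynomially small.

The statistic $\widetilde T$ is the squared distance from $Y$ to a space of piecewise polynomial vectors that contains $V$. It has $\tilde d\asymp k^2$ degrees of freedom and some noncentrality $\tilde\lambda$. The difference $T-\widetilde T$ is chi-square with $O(k^2/\log^4n)$ degrees of freedom and noncentrality $\lambda-\tilde\lambda$.

The mean of the sign $X_Q$ satisfies

$$c\min(\tilde\lambda/k,1)\le EX_Q\le C\tilde\lambda/k. \tag{11}$$

To see this, let $t$ be the central median, so that $|t-\tilde d|\le(2\tilde d)^{1/2}$. The derivative of $P(\widetilde T>t)$ in $\tilde\lambda$ is $E\,p_{\tilde d+2+2\Pi}(t)$, where $p_j$ is the $\chi_j^2$ density and $\Pi$ is Poisson with mean $\tilde\lambda/2$. By Stirling's formula this density is always $O(\tilde d^{-1/2})$, and it is at least $c\tilde d^{-1/2}$ when $\Pi\le\tilde d^{1/2}$. That event has probability at least $1/2$ if $\tilde\lambda\le\tilde d^{1/2}$. Integration gives (11).

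Let $N=\lfloor\eta'\log_2n\rfloor$ for a small fixed $\eta'>0$. Index each class of cells by points of $\mathbf Z^2$, fill the unused points with independent fair signs, and apply $\Phi$ to each dyadic $W\times W$ window that contains a cell.

*Type I error.* Under $H_0$ we have $\lambda-\tilde\lambda\le\lambda_0$, so Step 1 of the test rejects with probability $O(1/n)$. Lemma A.1(i), applied to the subcells, gives

$$\tilde\lambda/k\le C\nu\{b(H'/n)/\delta_n\}^2,$$

which is polynomially small. For small $\eta'$, (11) then gives $\sum(EX_Q)^2\le1$ in every window. By the Cauchy–Schwarz inequality,

$$E\Phi\le\Big\{2^{1-N^2}\prod\big(1+(EX_Q)^2\big)\Big\}^{1/2}\le\big(e\,2^{1-N^2}\big)^{1/2}.$$

The sum over the $O(n^2)$ windows tends to zero.

*Type II error.* By (6), good cells have $\lambda\ge cC^2k/\sqrt{\log n}$. If one of them has $\lambda-\tilde\lambda\ge\lambda/2$, then (7) holds for $T-\widetilde T$, and Step 1 rejects with probability tending to one.

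Otherwise every good cell has $\tilde\lambda>\lambda/2$. By (11), its sign has mean at least $C_1/\sqrt N$ when $C$ is large. One of the four classes contains a set $F$ of at least $m/8$ good cells of the chain in Lemma A.2. For small $\eta'$ we have $2^N\le m$. Among any $t$ consecutive cells of the chain, those in this class meet at most four dyadic squares of side $t$. So $F$ meets at most $8m/t$ such squares for $t\le2^N$. By Lemma A.3(ii), Step 2 rejects with probability at least $1-1/N$. $\square$

### A.4 A random curve with few intersections

Let $m$ be a power of two, $N=1+\log_2m$ and $0<\tau\le1$. Attach independent standard normal variables $U_I$ to the dyadic subintervals $I$ of $\{1,\dots,m\}$. Put

$$\xi_u=\frac{\tau}{\sqrt N}\sum_{I\ni u}U_I,\qquad s_t=s_0+\xi_1+\dots+\xi_t,$$

where $s_0/m$ is independent of the $U_I$ and uniform on $[0.45,0.55]$. Each $\xi_u$ is $N(0,\tau^2)$.

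**Lemma A.4.** *Let $s'$ be an independent copy of $s$, and let $\phi(x)=1/(1+x^2)$. There are absolute constants $c,C$ such that, for $0\le\kappa\le c\tau/N$,*

$$E\exp\Big\{\kappa\sum_{t=1}^m\phi(s_t-s_t')\Big\}\le1+C\kappa.$$

*Proof.* Fix $t_1<\dots<t_k$. Call $I_i=(t_i,t_{i+1}]$ a *gap*, let $g_i$ be its length, and put $\Delta_i=s_{t_{i+1}}-s_{t_i}$. Order the gaps by decreasing length, breaking ties by position.

Build a binary tree by taking the first gap in this order as the root and repeating the construction on its left and on its right. Let $G_i$ be the length of the parent of gap $i$, with $G_i=m$ for the root. The nearest earlier gaps on the two sides of gap $i$, where they exist, are ancestors of gap $i$. They therefore have length at least $G_i$. We claim that

$$\operatorname{Var}(\Delta_i\mid\Delta_l,\ l\text{ earlier})\ge c\,\tau^2N^{-1}g_i^2\{1+\lfloor\log_2(G_i/g_i)\rfloor\}. \tag{12}$$

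For a vector $z=(z_I)$, write $\Delta_l[z]=\sum_Iz_I|I\cap I_l|$. If $\Delta_l[z]=0$ for all earlier $l$, then the variance in (12) is at least $\tau^2N^{-1}\Delta_i[z]^2/\|z\|^2$.

Every integer interval of length $g$ contains a dyadic interval of length greater than $g/4$. Choose one in $I_i$, and set $z_I=1$ on it and on its dyadic ancestors of length at most $G_i$. The number $K$ of these intervals is at least $1+\lfloor\log_2(G_i/g_i)\rfloor$, and their total length is at most $2G_i$. The only earlier gaps that they can meet are the two nearest ones. In each of those, cancel $\Delta_l[z]$ by a coefficient of absolute value at most $8$ on one dyadic subinterval. Then $\Delta_i[z]\ge Kg_i/4$ and $\|z\|^2\le K+128$. This proves (12).

The joint density of $(s_{t_1},\dots,s_{t_k})$ is therefore at most

$$\frac{10}m\prod_{i=1}^{k-1}\frac{C\sqrt N}{\tau g_i\{1+\lfloor\log_2(G_i/g_i)\rfloor\}^{1/2}}.$$

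For every $G\le m$,

$$\sum_{g\le G}g^{-1}\{1+\lfloor\log_2(G/g)\rfloor\}^{-1/2}\le4\sqrt N.$$

There are at most $4^{k-1}$ trees and $m$ choices of $t_1$. For each tree, sum over the gap lengths from the leaves to the root. Conditioning on $s'$ and using $\int\phi=\pi$, we obtain

$$\sum_{t_1<\dots<t_k}E\prod_{i=1}^k\phi(s_{t_i}-s'_{t_i})\le10\pi^k(CN/\tau)^{k-1}.$$

Finally use $e^{\kappa\phi}\le1+2\kappa\phi$, expand the product over $t$, and sum the geometric series. $\square$

### A.5 Proof of Theorem 3.1(i)

Assume $\epsilon<1$. Since $R_n(\delta)$ is nonincreasing in $\delta$, we may treat the terms of (3) separately.

Our boundaries will satisfy, for some $a\le w\le1$,

$$\operatorname{area}(S^r)\le C_2rw/a\quad(r\le a),\qquad\operatorname{area}(S^r)\le C_2(w+r)\quad(a<r\le1), \tag{13}$$

where $C_2\ge1$ depends only on $\epsilon$. Put $\Lambda_0=2C_2$. Then (13) implies (A3) whenever $\Lambda\ge\Lambda_0$ and $w\le\Lambda a^\alpha/\Lambda_0$.

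Let $e=\min\{\rho/2,1/(4n)\}$, and let $G_0$ be the blur whose psf is uniform on $[-e,e]^2$. A *ramp of width $w$* is a smooth function $p:\mathbf R^2\to[0,1]$ whose derivatives of order $j$ are $O(w^{-j})$. Write $\bar p=G_0\{p\}$. If $\delta=cw^\beta$ with $c$ small, then $\pm\delta p$ and $\delta(1-p)$ belong to $\mathcal H$.

**(1) The term $\rho^2$.** Choose a small smooth $f_0\in\mathcal H$ equal to $c_1|x|^2$ on $[-1,2]^2$. Blur the alternative $f_0+\delta\mathbf 1\{x_2>1/2\}$ uniformly over a disc of radius $\rho/\sqrt2$. The result is $f_0+c_1\rho^2/4+\delta\chi(x)$, with $0\le\chi\le1$.

The null surface $f_0$ gives the same result when blurred uniformly over a disc of squared radius $\rho^2/2+2\delta\chi(x)/c_1$. This radius is admissible for $\delta=c_1\rho^2/4$. Hence $R_n(\delta)=1$.

**(2) The term $\Lambda^\beta\rho^{\alpha\beta}$.** Take $a=\min(\rho/2,1/10)$ and $w=\min(\Lambda a^\alpha/\Lambda_0,1/10)$. Let $p$ be a ramp that depends only on $x_2$ and rises from $0$ to $1$ on $[1/2,1/2+w]$. Define the disjoint open sets

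$$E_1=\{(0,0.4)\cup(0.55,0.65)\}+\mathbf Z,\qquad E_0=\{(0.4,0.55)\cup(0.65,1)\}+\mathbf Z.$$

Adding the intervals shows that $E_1+E_1=E_0+E_0=\mathbf R$. So, for every $x_2$, the set

$$O_l=\{t\in(-a,a):x_2+t\in aE_l,\ x_2-t\in aE_l\}$$

is open, symmetric and nonempty for $l=0,1$. Let

$$D=\{x_2\ge\tfrac12+w+2a\}\cup\{x_2>\tfrac12-2a,\ x_2\in aE_1\}.$$

Its boundary consists of $O(w/a)$ lines in a band of width $O(w)$, so (A2) and (13) hold.

At $x$, use a product psf whose horizontal factor is uniform on $[-a,a]$. Let the vertical factor mix the uniform laws on $O_1$ and $O_0$ with weights $\bar p(x)$ and $1-\bar p(x)$. Then $G\{\delta\mathbf 1_D\}=G_0\{\delta p\}$. Hence $R_n(cw^\beta)=1$.

**(3) The term $\Lambda^\beta n^{-\alpha\beta}$.** From now on, pixels are squares of side $1/n$ *centered* at the design points. Every array $v\in[0,1]^{n\times n}$ equals $G_0\{\mathbf 1_{D(v)}\}$ for the following set $D(v)$. It contains the whole pixel at $x$ if $v_x=1$, and none of it if $v_x=0$. Otherwise it contains the part above height $x_2+e-2ev_x$. The surface

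$$f=\delta(\mathbf 1_{D(v)}-p) \tag{14}$$

has jump $\delta$, and the data have mean $\delta(v-\bar p)$.

Take $a=1/n$, define $w$ and $p$ as in (2), and let $v=\bar p$. The boundary lies in $O(nw)$ horizontal segments in a band of width $O(w)$, together with the border of the array. Thus (A2) and (13) hold. The data are pure noise, so $R_n(cw^\beta)=1$.

**(4) The third term.** Let $A\le H$ be powers of two. Put $a=A/n$, $w=H/n$ and $m=1/w$, and assume that $w\le\min(1/100,\Lambda a^\alpha/\Lambda_0)$.

*The prior.* Draw $s$ as in Subsection A.4, with $\tau=\epsilon/40$. Join the points $(tw,ws_t)$ by a polygon and extend it horizontally. Let $p$ be the indicator of the region above the polygon, convolved with a fixed smooth density rescaled to the disc of radius $w/2$. This is a ramp of width $w$, nondecreasing in $x_2$.

*Strip $t$* consists of the design points with $(t-1)w<x_1\le tw$. Put

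$$q_t=1+|\xi_{t-1}|+|\xi_t|+|\xi_{t+1}|,\qquad\xi_0=\xi_{m+1}=0.$$

In strip $t$, $\bar p$ is $0$ below and $1$ above the band $|x_2-ws_t|\le q_tw$. Let $\mathcal B_t$ be the union of the dyadic $H\times H$ squares of pixels in the strip that have a design point in this band. There are at most $4q_t$ of them.

If $A<q_t^2$, set $v=\bar p$ in strip $t$. Otherwise let $A_t$ be the largest power of two not exceeding $A/q_t^2$, and split the strip into dyadic $A_t\times A_t$ blocks. For each block $B$, draw an independent uniform variable $U_B$ on $(0,1)$, and set

$$v_x=\mathbf 1\{U_B<\bar p(x)\},\qquad x\in B.$$

The grain is thus finer where the curve is steep. Define $f$ by (14), with $\delta=cw^\beta$, and blur it by $G_0$.

*The prior gives $H_1(\delta)$ probability at least $1-\epsilon/2$.* Let $\Gamma_t$ consist of the sides of the blocks in $\mathcal B_t$ and the part of $S$ in $\mathcal B_t$. When $A<q_t^2$, take the blocks to be single pixels. By monotonicity of $\bar p$, the part of $S$ inside a block lies on a staircase joining its left and right sides. So $\Gamma_t$ is connected.

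The block sides and the cuts inside single pixels have total length $O(q_t^3w^2/a)$. Two adjacent pixels of one block receive different values with probability $|\bar p(x)-\bar p(x')|=O(1/H)$. Given $s$, the staircases therefore have expected length $O(q_tw)$. As $Eq_t^3=O(1)$, the expected total length of the $\Gamma_t$ is $O(w/a)$. By Markov's inequality, with probability at least $1-\epsilon/2$,

$$\sum_t\operatorname{length}(\Gamma_t)\le\frac{Cw}{\epsilon a}\qquad\text{and}\qquad w\sum_u|\xi_u|\le\frac1{10}.$$

On this event, $\bigcup_t\mathcal B_t$ is a connected union of at most $6m$ squares of side $w$, lying between heights $0.2$ and $0.8$. We have $v=1$ above it and $v=0$ below it. Apart from the border of the array, $S$ lies in $\bigcup_t\Gamma_t$. This gives (A2) and the second bound in (13).

The $r$-neighborhood of a connected union of segments of length $l$ has area $O(rl+r^2)$. Each $\Gamma_t$ has length at least $w$, so the first bound in (13) follows as well.

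*The second moment.* Put $\theta=\delta(v-\bar p)/\sigma$, and let $\theta'$ be an independent copy. Let $P_0$ be the law of pure noise and $P_\pi$ the law of the data averaged over the prior. Then

$$E_0(dP_\pi/dP_0)^2=E\exp\langle\theta,\theta'\rangle.$$

Given $s$ and $s'$, the strips are independent. Consider strip $t$, and suppose by symmetry that $q_t\ge q_t'$. It contributes zero to $\langle\theta,\theta'\rangle$ unless $A\ge q_t^2$ and $|s_t-s_t'|\le2q_t$.

In that case, condition also on $\theta'$. The contribution is a sum of at most $4q_t(H/A_t)^2$ independent centered variables, each bounded by $\delta^2A_t^2/\sigma^2$. Put $\bar\nu=\delta^2AH/\sigma^2$. Hoeffding's lemma bounds the exponential moment by

$$\exp(2\bar\nu^2q_t^{-3})\le\exp\{10\bar\nu^2\phi(s_t-s_t')\}.$$

By Lemma A.4, the total variation distance between $P_0$ and $P_\pi$ tends to zero if $\bar\nu^2\log n$ is below a small constant. Every test then has risk at least $1-\epsilon/2-o(1)$.

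*Choice of parameters.* Let $w_*^\beta$ be the third term of (3), and put $a_*=(w_*/\Lambda)^{1/\alpha}$. Then

$$n^2w_*^{2\beta+1}a_*=(\log n)^{-1/2}.$$

If $a_*<1/n$, then $w_*^\beta<\Lambda^\beta n^{-\alpha\beta}$, and case (3) already gives the bound. Otherwise $w_*\le n^{-1/(2\beta+1)}$. Choose powers of two with

$$a_*/2<a\le a_*,\qquad\Lambda a^\alpha/(2\Lambda_0)<w\le\Lambda a^\alpha/\Lambda_0.$$

Then $1/n\le a\le w$ and $w_*/(4\Lambda_0)\le w\le w_*$. For $\delta=cw^\beta$ we have $\bar\nu\le c^2\sigma^{-2}(\log n)^{-1/2}$. Taking $c$ small completes the proof. $\square$

### A.6 Proof of Theorem 3.3

Use the prior in case (4) of Subsection A.5, with

$$a\asymp(n\log^2n)^{-1/(\alpha\beta+1)},\qquad a^\alpha/2<w\le a^\alpha,\qquad\delta=cw^\beta.$$

Then $\mu=\delta A/\sigma=O(\log^{-2}n)$.

Normalize the filters to have unit Euclidean norm, and let $\psi_{l,B}$ be the restriction of $\psi_l$ to a block $B$. Given $s$, $\langle\psi_l,\theta\rangle$ is a sum over blocks of independent centered variables, bounded by $\mu\|\psi_{l,B}\|$. Hoeffding's inequality and a union bound show that $\max_l|\langle\psi_l,\theta\rangle|=O(\mu\sqrt{\log n})$ with probability tending to one.

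Nazarov's inequality (see Chernozhukov, Chetverikov and Kato 2017) states that, for a centered Gaussian vector $X\in\mathbf R^K$ with unit variances, any $t\in\mathbf R^K$ and any $u>0$,

$$P(X_l\le t_l+u\text{ for all }l)-P(X_l\le t_l\text{ for all }l)\le u\big(\sqrt{2\log K}+2\big).$$

Hence the acceptance probability under $\theta$ differs from that under pure noise by $O(\mu\log n)=o(1)$, with prior probability tending to one. The prior gives $H_1(\delta)$ probability at least $1-\epsilon/2$, so some member of $H_1(\delta)$ has this property. The risk is therefore at least $1-o(1)$. $\square$
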